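# How Fine a Time Grid Can Covariate Balancing Handle? Minimax Rates for Causal Survival Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The survival estimator of Pham et al. (2023) solves one balancing problem per time step, and its guarantee treats the number of steps $m$ as fixed. We ask what refining the grid costs. Because risk sets are nested, the separately computed solutions for a given target have orthogonal increments in time. Suppose that strong overlap holds and that the cumulative hazard has bounded $q$-variation in a reproducing kernel Hilbert space. We bound the estimator's error by a constant times $n^{-1/2}$, $n^{-1/2}\log(m\wedge n)$ or $n^{-1/2}(m\wedge n)^{1/2-1/q}$, according as $q<2$, $q=2$ or $q>2$. Over bounded kernels, these rates are minimax given the covariates, and their exponents are minimax under i.i.d. sampling. For $q<2$ the estimator is efficient on arbitrarily fine grids.

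## 1 Introduction and Related Work

Survival times can be recorded in months, days or minutes, and an analyst would like the validity of an estimate not to depend on this choice. Doubly robust estimators of the counterfactual survival curve allow any time scale, but their guarantees require estimating the treatment and censoring mechanisms (Westling et al., 2021). Pham et al. (2023) avoid this by balancing each risk set against the cohort over a reproducing kernel Hilbert space (RKHS). They prove efficiency on a fixed grid.

Their model combines the errors $h_u$ of a pilot hazard estimate through $\sum_u\|h_u\|^2$. If this sum is bounded and each of the $m$ imbalances is of order $n^{-1/2}$, the resulting bias bound is $\sqrt{m/n}$. Does imbalance really accumulate like this? Is a sum of squares the right way to combine time steps?

We replace the square by a $q$th power and require the bound to survive the merging of adjacent steps. This gives the $q$-variation of the cumulative hazard. The exponent chosen by Pham et al. turns out to be critical. Refinement is free for $q<2$, costs exactly one logarithm at $q=2$, and costs a power for $q>2$. Their weights attain all three rates when used with a suitable pilot. In the extreme case, every cumulative hazard can lie in one Donsker ball, with strong overlap, and yet no estimator converges at any polynomial rate.

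For a single time step, kernel balancing is well understood (Hirshberg et al., 2019; Hirshberg and Wager, 2021), and Mou et al. (2023) give instance-optimal rates. Under strong overlap the rate there is always $n^{-1/2}$. Chernozhukov et al. (2022) estimate debiasing weights recursively over a fixed number of periods. We know of no earlier minimax analysis of how these RKHS models behave under grid refinement.

Several of our tools are classical. The variation inequality follows Young (1936), with a step-function decomposition as in Koch and Tataru (2005). Dudley (1992) found the same critical exponent for Donsker classes of scalar functions. The logarithm, and the use of the Hilbert matrix to show that it is needed, come from the Rademacher–Menshov theorem (Kashin and Saakyan, 1989). Our conditional lower bounds combine the nonidentifiability argument of Tsiatis (1975) with random perturbations as in Robins and Ritov (1997). The i.i.d. bound uses Poissonized moment matching (Wu and Yang, 2016) and adapts the linear independence of homomorphism densities (Lovász, 2012). Verzelen and Gassiat (2018) prove a related impossibility result for linear regression with unknown design covariance.

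Section 2 describes the model and estimator. Section 3 states the main results, and Section 4 applies them to Sobolev spaces. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Data and parameter of interest

**Data structure.** We observe $n$ independent subjects, each with covariate $X$, treatment $A$, follow-up time $\tilde T$ and event indicator $E$. Fix a treatment $a$ and a horizon of $m$ steps. For $u\le m$, let
$$R_u=\mathbf 1(A=a,\tilde T\ge u),\qquad Y_u=\mathbf 1(A=a,\tilde T=u,E=1).$$
The at-risk probability is $p_u(x)=\mathbb E[R_u\mid X=x]$, and the hazard is $\lambda_u(x)=\mathbb E[Y_u\mid X=x,R_u=1]$.

**Parameter.** With $S=\prod_{u\le m}(1-\lambda_u)$, we estimate
$$\psi=\mathbb E S(X)\qquad\text{or}\qquad\psi_n=\frac1n\sum_iS(X_i).$$
Under unconfoundedness and conditionally independent censoring, $\psi=P(T(a)>m)$. Every law of $(\tilde T,E)$ on a grid can be generated by independent censoring, so we work with observed laws throughout. We write $\mathbb E_X$ for expectation given all covariates.

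### 2.2 The hazard model

Let $\mathcal H$ be a separable RKHS with norm $\|\cdot\|$ and measurable kernel satisfying $k(x,x)\le1$. Its unit ball is Donsker. For $h\in\mathcal H^m$ and an interval $J$ of steps, put $h_J=\sum_{u\in J}h_u$. For $1\le q\le\infty$, define
$$\|h\|_{(q)}=\max_{\Pi}\Big(\sum_{J\in\Pi}\|h_J\|^q\Big)^{1/q},$$
where $\Pi$ ranges over partitions of $[m]$ into intervals. For $q=\infty$ this is $\max_J\|h_J\|$. Fix $B>0$ and $0<\eta\le1/4$.

**Assumption 2.1.** The hazard belongs to
$$\mathcal M_q=\{\lambda\in\mathcal H^m:\ \|\lambda\|_{(q)}\le B,\ \ 0\le\lambda_u\le1\text{ and }S\ge\eta\text{ everywhere}\}.$$

This set is closed, bounded and convex. Its members satisfy $\sum_u\lambda_u\le\log(1/\eta)$ and $1-\lambda_u\ge\eta$.

**Assumption 2.2.** $p_m\ge\eta$ everywhere.

This is stronger than the overlap condition of Pham et al., but it imposes no smoothness on treatment or censoring. Let $\mathcal P_q$ be the set of laws satisfying both assumptions. Constants hidden by $\lesssim$ never depend on $n$, $m$ or the law.

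### 2.3 The balancing estimator

Let $\kappa_i=k(X_i,\cdot)$ and $\Phi g=\sum_ig_i\kappa_i$. Write $|\cdot|$ for the Euclidean norm. For $Z\subset[n]$, a target $g\in\mathbb R^n$ and a penalty $\tau>0$, the balancing problem is
$$V_Z[g]=\min_{\operatorname{supp}\gamma\subset Z}\ \|\Phi(g-\gamma)\|^2+\tau|\gamma|^2.\tag{1}$$

Split the subjects into two folds by fair coin flips. For each fold $F$, fit a pilot $\hat\lambda\in\mathcal M_q$ to the outcomes in the other fold. Let $\hat S$ be its survival probability and $\hat r_u=\hat S/(1-\hat\lambda_u)$. Let $\hat\gamma_u$ solve (1) for the risk set $Z_u=\{i\in F:R_{iu}=1\}$ and the target $g_i=\mathbf 1(i\in F)\hat r_u(X_i)$. The estimator is
$$\hat\psi=\frac1n\sum_F\sum_{i\in F}\Big[\hat S(X_i)-\sum_u\hat\gamma_{iu}\{Y_{iu}-\hat\lambda_u(X_i)\}\Big].\tag{2}$$
Up to a sign convention, this is the product-kernel estimator of Pham et al. We scale the penalty as in Hirshberg and Wager (2021), whose theorem their proof invokes.

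**The pilot.** Put $\Sigma_Z=\sum_{i\in Z}\kappa_i\otimes\kappa_i$ and $\Sigma=\Sigma_{[n]}$, and define
$$D(t)=\operatorname{tr}\Sigma(\Sigma+t)^{-1}\le\min(n,n/t),\qquad Q(h)=\Big(\sum_uh_u\Big)^2+\sum_uh_u^2.$$
On the risk sets $Z'_u$ of the other fold, compute a ridge version of the estimator of Aalen (1980) and project it onto the model:
$$\tilde\lambda_u=(\Sigma_{Z'_u}+t)^{-1}\sum_{i\in Z'_u}Y_{iu}\kappa_i,\qquad\hat\lambda=\operatorname*{argmin}_{\mu\in\mathcal M_q}\sum_{i\in Z'_m}Q(\mu-\tilde\lambda)(X_i).\tag{3}$$
Ties are broken by least norm. Define
$$\rho_q(N)=\begin{cases}1,&q<2,\\ \log(eN),&q=2,\\ N^{1/2-1/q},&q>2.\end{cases}$$
Unless stated otherwise, $\tau$ is any fixed constant, and $t$ minimizes $D(t)+t\rho_q(m\wedge n)^2$ over $t\ge\log^2(en)$.

## 3 Approach

### 3.1 Balancing on nested risk sets

Nothing in (1) links one time step to another, but the nesting of the risk sets does. For $Z_1\supset\dots\supset Z_m$, let $\gamma_u[g]$ and $V_u[g]$ be the solution and value of (1) on $Z_u$. Put
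$$I_u[g]=\Phi(g-\gamma_u[g]),\qquad z_u[g]=(I_u[g],\sqrt\tau\,\gamma_u[g])\in\mathcal H\oplus\mathbb R^n.$$
All of these are set to zero at $u=0$.

**Theorem 3.1.** For every $g$ and $u\le u'$,
$$\|z_{u'}[g]-z_u[g]\|^2=V_{u'}[g]-V_u[g].$$
Moreover, with $N=m\wedge(1+D(\tau))$, we have $\sum_u\|I_u[g]-I_{u-1}[g]\|\le\sqrt{NV_m[g]}$, and for every $h\in\mathcal H^m$,
$$\Big|\sum_u\langle I_u[g],h_u\rangle\Big|\le C_q\,\rho_q(N)\sqrt{V_m[g]}\,\|h\|_{(q)}.$$

Thus the last balancing problem controls the bias accumulated over all steps. The statement is deterministic and needs no overlap.

### 3.2 Minimax rates

**Theorem 3.2.** Let $1\le q<\infty$.

(a) For every kernel, all covariate values, and all $n$ and $m$,
$$\sup_{\mathcal P_q}\mathbb E_X|\hat\psi-\psi_n|\le C(q,B,\eta,\tau)\,\frac{\rho_q(m\wedge n)}{\sqrt n}.$$

(b) There are a kernel $k_*$ and a sequence of covariate values such that, for all $n$ and $m$,
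$$\inf_{\tilde\psi}\sup_{\mathcal P_q}\mathbb E_X|\tilde\psi-\psi_n|\ge c(q,B)\,\frac{\rho_q(m\wedge n)}{\sqrt n}.$$

Under i.i.d. sampling, (a) also bounds $\mathbb E|\hat\psi-\psi|$. Part (b) does not transfer in this way, because random covariates produce coincidences that higher-order estimators can exploit. The next result shows that such estimators cannot improve the exponent.

**Theorem 3.3.** Let $2<q<\infty$ and $\delta>0$. For the kernel $k_*$ and i.i.d. sampling with unknown covariate law, for all large $n$ and all $m$,
$$\inf_{\tilde\psi}\sup_{\mathcal P_q}\mathbb E|\tilde\psi-\psi|\gtrsim n^{-1/2-\delta}\rho_q(m\wedge n).$$

For $m\ge n$, the minimax rate is therefore $n^{-\min(1/2,1/q)+o(1)}$. Since $\mathcal P_q\subset\mathcal P_\infty$, a uniform bound on the norms of the cumulative hazards guarantees no polynomial rate.

### 3.3 Asymptotic efficiency

We now let the grid, hazards and at-risk probabilities depend on $n$. Put $r_u=S/(1-\lambda_u)$ and $\omega_u=r_u/p_u$.

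**Assumption 3.4.** Sampling is i.i.d. with a fixed covariate law $P_X$, and $\mathcal H$ is dense in $L_2(P_X)$. The functions $\omega_u$, over all $u$ and $n$, form a totally bounded subset of $L_2(P_X)$.

The last condition holds when one continuous-time law is rounded to different grids. The survival and at-risk probabilities then come from fixed bounded monotone families, which are totally bounded.

**Theorem 3.5.** If $q<2$ and Assumptions 2.1, 2.2 and 3.4 hold, then for any sequence $m=m_n$,
$$\hat\psi-\psi=\frac1n\sum_i\Big[S(X_i)-\psi-\sum_u\omega_u(X_i)\{Y_{iu}-R_{iu}\lambda_u(X_i)\}\Big]+o_p(n^{-1/2}).$$

The summand is the efficient influence function. No convergence rate is assumed for the pilot.

## 4 Examples

**An age threshold.** Let $X\in[0,1]$ be age at entry, and suppose risk switches on at attained age one:
$$\lambda_u(x)=c\int_{(u-1)/m}^{u/m}\mathbf 1(x+v\ge1)\,dv.$$
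In $H^1[0,1]$ we have $\|\lambda_J\|^2\asymp|J|/m$, so $\|\lambda\|_{(1)}\asymp\sqrt m$ and $\|\lambda\|_{(2)}\asymp1$. Theorem 3.2 replaces the factor $\sqrt m$ by a logarithm. In $H^s$ with $1/2<s<1$, interpolation gives $\|\lambda_J\|\lesssim(|J|/m)^{1-s/2}$. The model of Theorem 3.5 then holds with $q=2/(2-s)$, although the limiting hazard rate is discontinuous in $x$.

**The Sobolev threshold.** The obstruction also occurs for standard kernels. Let $\mathcal H=H^s$ on the $d$-dimensional torus, with $s>d/2$, and let the covariates form a regular grid of $n=\nu^d$ points. For $2<q\le\infty$, put
$$\beta=\frac sd-\frac12+\frac1q,\qquad\epsilon_n=n^{-1/2}+n^{-\beta}.$$
We consider fine grids on which no single step carries much risk: take $m\ge n^2$ and add the constraint $\lambda_u\le\epsilon_n$ to $\mathcal M_q$.

**Theorem 4.1.** In this model, for every $\delta>0$ and all large $n$,
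$$n^{-1/2}+n^{-\beta-\delta}\lesssim\inf_{\tilde\psi}\sup\mathbb E_X|\tilde\psi-\psi_n|\lesssim\epsilon_n.$$
The upper bound is attained by (2) with $\tau=n^{1-2s/d}$ and a suitable $t$. Hence root-$n$ estimation is possible if and only if $s\ge d(1-1/q)$.

If only the Sobolev norm of each cumulative hazard is bounded, the familiar threshold $d/2$ doubles to $d$.

## 5 Conclusion

Balancing each risk set separately is rate-optimal over bounded kernels on every time grid, and the cost of refinement is determined by the variation of the cumulative hazard. We have proved necessity of the logarithm at $q=2$, and of the Sobolev threshold, only conditionally on the covariates. Their i.i.d. counterparts remain open. So do weak overlap and the adaptation of the pilot to unknown $q$, $B$ and $\eta$.

## Appendix A. Proof of Theorem 3.1

Put $v=\Phi g$, $\Gamma_u=\tau(\Sigma_{Z_u}+\tau)^{-1}$ and $\Gamma_0=0$. The first-order conditions for (1) give
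$$I_u=\Gamma_uv,\qquad\gamma_{iu}=\tau^{-1}\mathbf 1(i\in Z_u)I_u(X_i),\qquad V_u=\langle v,\Gamma_uv\rangle.\tag{4}$$
In particular, $z_u[g]$ is linear in $g$. For $u\le u'$, nesting gives
$$\langle z_u,z_{u'}\rangle=\tau^{-1}\langle I_u,(\tau+\Sigma_{Z_{u'}})I_{u'}\rangle=\langle I_u,v\rangle=V_u,$$
which proves the identity.

The operators $\Delta_u=\Gamma_u-\Gamma_{u-1}$ are positive contractions, and $\sum_u\|\Delta_u\|\le1+\operatorname{tr}(\Gamma_m-\Gamma_1)\le1+D(\tau)$. Hence
$$\sum_u\|\Delta_uv\|\le\sum_u\|\Delta_u\|^{1/2}\langle v,\Delta_uv\rangle^{1/2}\le\sqrt{NV_m}.$$
The last claim follows from part (a) of the next lemma. ∎

Say that a path $z_0=0,z_1,\dots,z_m$ has *energy* at most $W$ if $\sum_j\|z_{u_j}-z_{u_{j-1}}\|^2\le W$ for every increasing sequence $(u_j)$.

**Lemma A.1.** Let $z$ have energy at most $W$.

(a) If $z_u\in\mathcal H$ and $\sum_u\|z_u-z_{u-1}\|\le\sqrt{NW}$ with $N\ge1$, then $|\sum_u\langle z_u,h_u\rangle|\lesssim\rho_q(N)\sqrt W\|h\|_{(q)}$. One may always take $N=m$.

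(b) Let $z_u\in\mathbb R^n$, $\lambda_u\ge0$ and $1\le p<\infty$. If $\sum_J\|\lambda_J\|_\infty^p\le b^p$ for every partition, then $\sum_{i,u}z_{iu}^2\lambda_u(X_i)\le C_pbW$.

*Proof.* Normalize $W=b=\|h\|_{(q)}=1$. Suppose a path $f$ has supremum norm and $p$-variation at most one. Define $f^j$ by holding its value until $f$ has moved by more than $2^{-j}$ and then resetting it to $f$. Put $f^0=0$. Then $\sup_u\|f_u-f_u^j\|\le2^{-j}$, and $f^j-f^{j-1}$ is a step function of size $O(2^{-j})$ with $O(2^{jp})$ pieces.

For (a), take $f_u=h_{[u,m]}$, so that the sum equals $\sum_u\langle z_u-z_{u-1},f_u\rangle$. A step function of size $\delta$ with $K$ pieces contributes at most $\delta\sqrt K$, by the energy bound. Any function of size $\delta$ contributes at most $\delta\sqrt N$. The sum is therefore bounded by a constant times
$$\sum_{j=1}^L2^{j(q/2-1)}+2^{-L}\sqrt N.$$
Take $L=\lceil q^{-1}\log_2N\rceil$, which is zero when $q=\infty$.

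For (b), use the seminorm $\|z\|_\lambda=\{\sum_{i,u}z_{iu}^2\lambda_u(X_i)\}^{1/2}$. A step function of size $\delta$ with $K$ pieces has squared seminorm at most $\delta^2\sum_J\|\lambda_J\|_\infty\le\delta^2K^{1-1/p}$. Decomposing $z$ with variation exponent two gives $\|z\|_\lambda\lesssim\sum_j2^{-j/p}$. ∎

## Appendix B. Proof of Theorems 3.2(a) and 3.5

### B.1 The risk bound

Fix a fold $F$. Let $\mathcal G$ be generated by the covariates, the folds and the other fold's outcomes. Put $h=\lambda-\hat\lambda$, $\xi_{iu}=Y_{iu}-R_{iu}\lambda_u(X_i)$ and $\mathcal L=\sum_{i\le n}Q(h)(X_i)$. A function used as a target stands for its vector of values on $F$, extended by zero. With $\hat I_u=I_u[\hat r_u]$, the fold's contribution to $n(\hat\psi-\psi_n)$ is
$$\sum_{i\in F}\Big(\hat S-\sum_u\hat r_uh_u-S\Big)(X_i)+\sum_u\langle\hat I_u,h_u\rangle-\sum_{i,u}\hat\gamma_{iu}\xi_{iu}.\tag{5}$$

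**Step 1: linearization.** Let $\lambda^\theta=\hat\lambda+\theta h$, $\varphi(\theta)=\prod_u(1-\lambda_u^\theta)$ and $y_u=h_u/(1-\lambda_u^\theta)$. Then
$$\varphi'=-\varphi\sum_uy_u,\qquad\varphi''=\varphi\Big\{\Big(\sum_uy_u\Big)^2-\sum_uy_u^2\Big\}.$$
We have $y_u=h_u+\lambda_u^\theta y_u$, $|y_u|\le|h_u|/\eta$ and $\sum_u(\lambda_u^\theta)^2\lesssim1$. Cauchy–Schwarz gives $|\varphi'|^2+|\varphi''|\lesssim Q(h)$. So the first term of (5) is $O(\mathcal L)$. It also follows that $|\hat r_u-r_u|^2\lesssim Q(h)$.

**Step 2: imbalance.** With $e_i$ the coordinate vectors, define
$$W=V_m[\hat S]+\sum_uV_m[\hat r_u\hat\lambda_u]+\sum_{i\in F}V_m[e_i].$$
Since $\hat r_u=\hat S+\hat r_u\hat\lambda_u$ and $\|z_u[g]\|^2\le V_m[g]$, Theorem 3.1 shows that the path $z_u[\hat r_u]$ has energy $O(W)$.

The sum $\sum_uV_m[\hat r_u\hat\lambda_u]^{1/2}$ is at most $\sqrt{mW}$. Because $V_m^{1/2}$ is a seminorm, it is also at most
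$$\sum_{i\in F}\sum_u\hat\lambda_u(X_i)V_m[e_i]^{1/2}\lesssim\sqrt{nW}.$$
Together with Theorem 3.1, this gives $\sum_u\|\hat I_u-\hat I_{u-1}\|\lesssim\sqrt{(m\wedge n)W}$. By Lemma A.1(a), the second term of (5) is $O(\rho_q(m\wedge n)\sqrt W)$.

**Step 3: noise.** The weights $\hat\gamma_u$ depend only on $\mathcal G$ and $Z_u$, so the last term is a martingale sum. Its second moment is at most $\mathbb E_X\|\hat\gamma\|_\lambda^2$, which is $O(\mathbb E_XW/\tau)$ by Lemma A.1(b). We conclude that
$$n\,\mathbb E_X|\hat\psi-\psi_n|\lesssim\mathbb E_X\mathcal L+\{\rho_q(m\wedge n)+\tau^{-1/2}\}\sqrt{\mathbb E_XW}.\tag{6}$$

**Step 4: conclusion.** For a $\mathcal G$-measurable target supported on $F$, inserting $\gamma_i=g_iR_{im}/p_m(X_i)$ in (1) gives
$$\mathbb E[V_m[g]\mid\mathcal G]\le(1+\tau)|g|^2/\eta.\tag{7}$$
Thus $\mathbb E_XW\lesssim n$.

It remains to apply Lemma B.1 below. Write $\rho=\rho_q(m\wedge n)$. In the quantity $U$ defined there, the $m\wedge n$ largest norms $\|h_u\|$ contribute $O(t\rho^2)$ by Hölder's inequality. All other norms are $O(n^{-1/q})$, and $\sum_u|h_u|\lesssim1$ pointwise, so they contribute $O(n^{1-1/q})$. Since $\ell(t)\le1/t$,
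$$\mathbb E_X\mathcal L\lesssim D(t)+t\rho^2+n^{1-1/q}.\tag{8}$$
Comparison with $t=\max\{\log^2(en),\sqrt n/\rho\}$ bounds this by $O(\sqrt n\rho)$. This proves Theorem 3.2(a). ∎

Write $|f|_Z^2=\sum_{i\in Z}f(X_i)^2$ and $\ell(t)=\max_i\langle\kappa_i,(\Sigma+t)^{-1}\kappa_i\rangle$.

**Lemma B.1.** Let (3) project onto a closed convex set $\mathcal M\subset\mathcal M_q$ containing $0$ and $\lambda$. Put
$$U=\sup_{h\in\mathcal M-\mathcal M}\sum_u\min\{t\|h_u\|^2,|h_u|_{[n]}^2\}.$$
For any $t>0$ determined by the covariates,
$$\mathbb E_X\mathcal L\lesssim D(t)+t\rho_q\big(m\wedge(1+D(t))\big)^2+U+n^2e^{-\eta/(16\ell(t))}.$$

*Proof.* We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite matrices of dimension at most $n$ have norms at most $\ell$, and their expected sum has least eigenvalue $\mu$. Then their sum has an eigenvalue below $\mu/2$ with probability at most $ne^{-\mu/(8\ell)}$.

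Let $\mathcal E_u$ be the event $\Sigma+t\preceq(4/\eta)(\Sigma_{Z'_u}+t)$. Subjects enter $Z'_m$ independently with probability at least $\eta/2$. Work on the span of the $\kappa_i$, conjugate by $(\Sigma+t)^{-1/2}$, and split the deterministic term into small pieces. The Chernoff bound gives
$$P_X(\mathcal E_m^c)\le ne^{-\eta/(16\ell(t))},\tag{9}$$
where the probability is conditional on the covariates.

With $\Gamma'_u=t(\Sigma_{Z'_u}+t)^{-1}$, write
$$\tilde\lambda_u-\lambda_u=-\Gamma'_u\lambda_u+M_u,\qquad M_u=t^{-1}\Gamma'_u\sum_{i\in Z'_u}\xi_{iu}\kappa_i.$$
The $M_u\mathbf 1(\mathcal E_u)$ are martingale differences, and $\mathcal E_m\subset\mathcal E_u$. Using the inequality defining $\mathcal E_u$ twice,
$$\mathbb E_X\Big[\mathbf 1(\mathcal E_m)\sum_iQ(M)(X_i)\Big]\lesssim\sum_{i,u}\lambda_u(X_i)\langle\kappa_i,(\Sigma+t)^{-1}\kappa_i\rangle\lesssim D(t).$$

For a unit target supported on $Z'_m$, problem (1) on $Z'_m$ with penalty $t$ has value at most $t$. Taking the supremum over these targets in Theorem 3.1 gives
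$$\Big|\sum_u\Gamma'_u\lambda_u\Big|_{Z'_m}^2\lesssim t\rho_q\big(m\wedge(1+D(t))\big)^2.$$
Since $\Gamma'_u$ commutes with $\Sigma_{Z'_u}$, we also have $|\Gamma'_u\lambda_u|_{Z'_m}^2\le\min\{t\|\lambda_u\|^2,|\lambda_u|_{[n]}^2\}$. These terms sum to at most $U$.

This bounds $\sum_{i\in Z'_m}Q(\tilde\lambda-\lambda)(X_i)$, and projection increases that quantity by at most a factor of four. On $\mathcal E_m$, every $f\in\mathcal H$ satisfies
$$|f|_{[n]}^2\lesssim|f|_{Z'_m}^2+\min\{t\|f\|^2,|f|_{[n]}^2\}.$$
Apply this to $h_{[m]}$ and to each $h_u$, at total cost $O(t+U)$. Off $\mathcal E_m$, use $\mathcal L\lesssim n$. ∎

### B.2 Efficiency

Let $s_j$ be the eigenvalues of $\mathbb E[\kappa_1\otimes\kappa_1]$, which are summable. Jensen's inequality gives
$$t\,\mathbb ED(t)\le n\sum_j\min(s_j,t/n)=o(n)\qquad\text{for deterministic }t=o(n).\tag{10}$$
Comparing (8) with $t=\varepsilon\sqrt n$ and letting $\varepsilon\downarrow0$ shows that $\mathbb E\mathcal L=o(\sqrt n)$. Put $\gamma^*_{iu}=\mathbf 1(i\in Z_u)\omega_u(X_i)$. By (5), it remains to show that
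$$\mathbb E\Big|\sum_u\langle\hat I_u,h_u\rangle\Big|=o(\sqrt n),\qquad\mathbb E\|\hat\gamma-\gamma^*\|_\lambda^2=o(n).\tag{11}$$

**Step 1: individual time steps.** We claim that
$$\mathbb E\max_u\mathbb E\big[\|\hat I_u\|^2+|\hat\gamma_u-\gamma_u^*|^2\mid\mathcal G\big]=o(n).\tag{12}$$
By (7) and $|\hat r_u-r_u|^2\lesssim Q(h)$, we may replace the target $\hat r_u$ by $r_u$.

Choose a finite $\varepsilon$-net in $L_2(P_X)$ for the $\omega_u$, with elements in $\mathcal H$. Let $f$ be the element nearest $\omega_u$. Then $\Phi r_u=(\Sigma_{Z_u}+\tau)f+v$, where
$$v=\sum_{i\in Z_u}(\omega_u-f)(X_i)\kappa_i+I^*-\tau f,\qquad I^*=\Phi(r_u-\gamma_u^*).$$
By (4),
$$\|I_u[r_u]-\tau f\|^2+\tau|\gamma_u[r_u]-f\mathbf 1_{Z_u}|^2=\langle v,\Gamma_uv\rangle\lesssim|\omega_u-f|_{[n]}^2+\langle I^*,\Gamma_mI^*\rangle+\|f\|^2.$$

For each fixed net element, $u\mapsto(\omega_u-f)^2(x)$ has uniformly bounded total variation. It is thus a difference of two bounded monotone families. These are VC-subgraph classes of index at most two, so the law of large numbers holds uniformly in $u$ and $m$. The first term on the right therefore contributes at most $\varepsilon^2n+o(n)$.

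For the second term, apply (9) to $F$ with $t=\log^2(en)$. For large $n$, outside an event of probability $o(n^{-2})$, we have $\Gamma_m\preceq(4/\eta)t(\Sigma+t)^{-1}$. Given $\mathcal G$, the coefficients of $I^*$ are independent, centered and bounded. This term contributes $O(t\,\mathbb ED(t)+1)=o(n)$, by (10). Letting $\varepsilon\downarrow0$ proves (12).

**Step 2: summing over time.** Fix $\delta\in(0,1)$. The $q$th power of $q$-variation is superadditive over intervals. A greedy construction therefore gives a $\mathcal G$-measurable partition into $O(\delta^{-q})$ intervals, each of which is a singleton or carries $q$-variation at most $\delta$ for both $h$ and $\lambda$.

Freeze $\hat I_u$, $\hat\gamma_u$ and $\gamma_u^*$ at the left endpoint of each interval. For the frozen paths, (11) follows from (12).

The energies of $z_u[\hat r_u]$ within the intervals sum to $O(W)$. By Lemma A.1(a) and Cauchy–Schwarz, freezing changes the imbalance term by $O(\delta^{1-q/2}\sqrt W)$. By Lemma A.1(b), the change in $\hat\gamma$ has squared seminorm $O(\delta W)$. The change in $\gamma^*$ has squared seminorm $O(\delta n)$, because each coordinate has bounded total variation. Since $\mathbb EW\lesssim n$, letting $\delta\downarrow0$ proves (11). ∎

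## Appendix C. Proof of Theorems 3.2(b) and 3.3

### C.1 The kernel

A covariate is a pair $(c,y)$, where the *cell* $c$ is a nonnegative integer and $y$ is a finitely supported sequence of nonnegative integers. Define
$$k_*=\frac13\Big[1+\sum_{l\ge0}\frac{\mathbf 1(\lfloor c/2^l\rfloor=\lfloor c'/2^l\rfloor)+\mathbf 1(c=c',y_l=y'_l)}{(l+1)(l+2)}\Big].$$
Expanding functions in the indicator features of this kernel gives three bounds.

1. A function $f(c)$ has squared norm at most $6\sum_cf(c)^2$.
2. A function $\sum_{l<L}f_l(c,y_l)$ has squared norm at most $C_L\sum_{l,c,y}f_l(c,y)^2$.
3. The indicator of $N$ consecutive cells has norm $O(\log^{3/2}(2N))$, by dyadic decomposition.

In all our constructions $A=a$, the total censoring probability is at most $1/2$, and constants are chosen so that $\|\lambda\|_{(q)}\le B\wedge\frac12$. Then $S\ge1/2$ and $p_m\ge1/4$, so the laws belong to $\mathcal P_q$.

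The bound $n^{-1/2}$ follows by comparing the uncensored constant hazards $\theta/m$ and $(\theta+\theta n^{-1/2})/m$ for a small constant $\theta$. Their $n$-sample Kullback–Leibler divergence is $O(1)$. This settles $q<2$ and lets us assume $m\wedge n\ge32$.

### C.2 Fixed covariates

Put subject $i$ in cell $i$. Let its law depend on a fair bit $\zeta_i$, independently across subjects. Averaging over the bits gives another product law, with some hazard $\bar\lambda$. Every estimator has the same distribution under this law as under the mixture. If all these laws belong to the model, the minimax risk is therefore at least
$$\tfrac12|\mathbb E_\zeta\psi_n(\lambda^\zeta)-\psi_n(\bar\lambda)|.\tag{13}$$
Each $\bar\lambda_u(X_i)$ is the average of the two possible hazards, weighted by their at-risk probabilities.

Give a subject one opportunity to be censored, with probability $\zeta_i/2$. Let $a_\zeta$ be the probability of surviving to that moment, and $b_\zeta$ the probability of surviving afterwards. The subject's gap in survival probability is
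$$\frac{a_0b_0+a_1b_1}2-\frac{a_0+a_1}2\cdot\frac{2a_0b_0+a_1b_1}{2a_0+a_1}=\frac{a_0a_1(b_1-b_0)}{2(2a_0+a_1)}.\tag{14}$$
We use $K$ consecutive groups of $\lfloor n/K\rfloor$ subjects. All unspecified hazards are zero.

**The case $q=2$.** Take $K=\lfloor\min(m/2,n^{1/5})\rfloor$. In group $j$, censor after step $j$ and set
$$\lambda_u^\zeta(X_i)=\epsilon\Big(2-\frac{\zeta_i}{u-j-1/2}\Big)\in[0,4\epsilon],\qquad u\le2K.$$
Hilbert's inequality says that the matrix $(u-j-1/2)^{-1}$ has operator norm at most $\pi$. The part of $\lambda_J^\zeta$ involving $\zeta$ thus has squared norm $O(\epsilon^2n|J|/K)$ for $J\subset[2K]$. Its 2-variation is $O(\epsilon\sqrt n)$.

The remaining part, and also $\bar\lambda$, are constant on groups and bounded by $4\epsilon$. Their 1-variations are $O(\epsilon K^2\log^{3/2}n)=O(\epsilon\sqrt n)$. We may therefore take $\epsilon\asymp n^{-1/2}$. Finally,
$$b_1-b_0\gtrsim\epsilon\sum_{j<u\le2K}\frac1{u-j-1/2}\gtrsim\epsilon\log K,$$
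and (13) and (14) give the claim.

**The case $q>2$.** Take $K=\lfloor\min(m/2,n)\rfloor$. In group $j$, use hazard $\epsilon\zeta_i$ at step $2j-1$ and $\epsilon(1-\zeta_i)$ at step $2j$, with censoring between them.

For $J\subset[2K]$, the function $\lambda_J^\zeta$ is $\epsilon$ times the indicator of consecutive complete groups, plus at most two boundary terms. Hence
$$\|\lambda_J^\zeta\|\lesssim\epsilon\{\log^{3/2}(2|J|n/K)+\sqrt{n/K}\}\lesssim\epsilon|J|^{1/q}\sqrt{n/K}.\tag{15}$$
The same argument applies to $\bar\lambda$. We may take $\epsilon\asymp n^{-1/2}K^{1/2-1/q}$, and $b_1-b_0=\epsilon$. ∎

### C.3 Random covariates

Several subjects may now share a cell. We use the coordinates of $y$ to hide what they would jointly reveal.

**Step 1: a model for one cell.** Fix an integer $L>1+1/\delta$. Coordinates are indexed by $0\le l<L$, and *types* are elements of $\{0,\dots,L\}$. A parameter $\vartheta$ consists of:

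- strictly positive probability vectors $\mu_l$ on the types;
- functions $w_1,w_2$ of $\sigma\in\{0,\dots,L\}^L$, with $1<w_1<2$ and $1/2<w_2/w_1<3/4$;
- functions $f_l$ on the types, with values in $(0,1/(2L))$.

For $b$ near one, put
$$f(\sigma)=\sum_lf_l(\sigma_l),\qquad w_3=w_1f,\qquad w_4=w_2(b-f).$$
Give each possible value of coordinate $l$ an independent type with law $\mu_l$. This assigns a type vector $\sigma(y)$ to each $y\in\mathbb N^L$.

A tuple $(y^1,\dots,y^j)$ is *separated* if its entries are all distinct in some coordinate. A *pattern* $\mathsf T$ is a separated tuple with $0\le j\le L$ and colors $c_1,\dots,c_j\in[4]$, considered up to reordering and relabeling values within coordinates. There are finitely many patterns. Define
$$G_b(\mathsf T,\vartheta)=\mathbb E\prod_{i\le j}w_{c_i}(\sigma(y^i)).$$
Lemma C.1 below gives $b_0\ne b_1$ and two priors on $\vartheta$ under which $G_{b_0}(\mathsf T,\vartheta)$ and $G_{b_1}(\mathsf T,\vartheta)$, respectively, have the same mean for every pattern.

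**Step 2: the hypotheses.** Take $K=\lfloor\min(m/2,n)\rfloor$ and $M=\lceil n^\delta\rceil$. Use $N\asymp n^{1+\delta}$ cells in $K$ equal consecutive groups. Under hypothesis $\iota\in\{0,1\}$, set $b=b_\iota$ and draw $\vartheta$ from the corresponding prior. Draw the parameters and types independently across cells.

Give $(c,y)$, for $y\in[M]^L$, covariate probability proportional to $w_1(\sigma(y))$. In group $j$, use hazards $\epsilon f$ and $\epsilon(b-f)$ at steps $2j-1$ and $2j$. Censor between them so that the at-risk probability at step $2j$ is $w_2/w_1$. For small $\epsilon$, the censoring probability lies in $[0,1/2]$. Extend the hazards to all $y$ by setting a summand of $f$ to zero when $y_l\notin[M]$.

The two hazards sum to a constant on each group, so (15) holds with $MN$ in place of $n$. We may take
$$\epsilon\asymp n^{-1/2-\delta}K^{1/2-1/q}.$$
For every draw, $\psi=1-\epsilon b_\iota+O(\epsilon^2)$. It suffices to show that the hypotheses are asymptotically indistinguishable.

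**Step 3: total variation.** Give each cell a Poisson process. At $y$, its intensities for early death, censoring, late death and survival are $2n/(NM^L)$ times
$$\epsilon w_3,\qquad w_1-\epsilon w_3-w_2,\qquad\epsilon w_4,\qquad w_2-\epsilon w_4.$$
The total intensity is at least $2n$. This experiment therefore supplies $n$ i.i.d. observations with probability tending to one.

Let $\Lambda$ be one cell's random intensity measure, whose mass is $|\Lambda|\le4n/N$. Its randomly ordered points have law $\mathbb E[e^{-|\Lambda|}\Lambda^{\otimes j}]/j!$ on $j$-tuples. Expanding the exponential bounds the distance between the two laws of the cell by
$$\sum_j\frac{2^j}{j!}\big\|\mathbb E_0\Lambda^{\otimes j}-\mathbb E_1\Lambda^{\otimes j}\big\|_1.$$
For $j\le L$, the measures agree on separated tuples by Step 1, and the fraction of other tuples is at most $(L^2/M)^L$. For $j>L$, the norm is at most $2(4n/N)^j$. Summing over cells bounds the total variation distance by
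$$C_LN\{M^{-L}+(n/N)^{L+1}\}\to0.$$
This proves Theorem 3.3. ∎

**Lemma C.1.** The values $b_0,b_1$ and priors required in Step 1 exist, and depend only on $L$.

*Proof.* We first show that the functions $G_1(\mathsf T,\cdot)$ are linearly independent. They are polynomials in the variables $\mu_l(1),\dots,\mu_l(L)$, $w_1$, $w_2$ and $f_l$, which range over an open set. A linear relation between them therefore holds for all real values of these variables.

Set $w_1=w_2=0$ on type vectors with a zero entry, so that $\mu_l(0)$ disappears. Keep only the terms that are squarefree in the remaining $\mu$ variables. These come from type assignments that are injective in each coordinate. Thus $\mathsf T$ contributes a positive multiple of one term for each of its copies as a colored subset of $[L]^L$. Every pattern has a copy, and different patterns have different copies.

The monomial in $(w_1,w_2)$ identifies the points $\sigma^1,\dots,\sigma^j$ of a copy. It also identifies whether each color lies in $\{1,3\}$ or $\{2,4\}$. Up to a common monomial in $\mu$, its coefficient is a linear combination of the $2^j$ products
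$$\prod_{i\in H}\tilde f_i,\qquad H\subset[j],$$
where $\tilde f_i$ is $f(\sigma^i)$ or $1-f(\sigma^i)$ accordingly. The set $H$ specifies the remaining color choices. Some coordinate separates the points, so the $f(\sigma^i)$ can take arbitrary values independently of each other. All coefficients in the relation therefore vanish.

We can now choose parameters $\vartheta_1,\dots,\vartheta_P$ for which the square matrix $G_1(\mathsf T,\vartheta_i)$ is invertible. Take $b_0=1$ and the uniform prior. For $b_1\ne1$ close to one, solve the linear equations
$$\sum_i\pi_iG_{b_1}(\mathsf T,\vartheta_i)=\frac1P\sum_iG_1(\mathsf T,\vartheta_i)\qquad\text{for all }\mathsf T.$$
The solution is positive by continuity, and the empty pattern gives $\sum_i\pi_i=1$. ∎

## Appendix D. Proof of Theorem 4.1

Put $\alpha=s/d$ and $\tau=n^{1-2\alpha}$.

**Step 1: effective dimension.** Cut the kernel's Fourier series at frequency $b\ge1$. This splits its Gram matrix into positive semidefinite parts of rank $O(b^d)$ and trace $O(nb^{d-2s})$, respectively. Thus $D(t)\lesssim b^d+nb^{d-2s}/t$. Optimizing, and using $D(t)\le n/t$ when $t>n$, gives $D(t)\lesssim(n/t)^{1/(2\alpha)}$. By translation invariance,
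$$\ell(t)=D(t)/n\lesssim(\tau/t)^{1/(2\alpha)}.$$

**Step 2: the bound $\mathbb E_XW\lesssim n\tau$.** We use repeated subsampling, as in the golfing argument of Gross (2011). Let $Z$ include subjects independently with probability $p$, and put $\chi(p)=\max_i\mathbb EV_Z[e_i]\le1$. Couple $Z$ to contain two independent samples $Z',Z''$ with inclusion probability $p/2$. Write
$$g=\frac2pg\mathbf 1_{Z'}+g\Big(1-\frac2p\mathbf 1_{Z'}\Big).$$
The first part can be balanced exactly. The second has independent centered coordinates, and $V_Z\le V_{Z''}$. Hence
$$\mathbb E[V_Z[g]\mid Z'']\le\frac4p\sum_ig_i^2(\tau+V_{Z''}[e_i]).\tag{16}$$

By (4), there is a $g$ with $\|\Phi(e_i-g)\|^2+t|g|^2\le t\ell(t)$. Applying (16) to it gives
$$\chi(p)\le2t\ell(t)+\frac{8\ell(t)}p\{\tau+\chi(p/2)\}.$$
Take $t=C\tau p^{-2\alpha}$, with $C$ large enough that $8\ell(t)/p\le2^{-2\alpha-1}$. The finite quantity $\chi^*=\sup_pp^{2\alpha}\chi(p)$ then satisfies $\chi^*\le C'\tau+\chi^*/2$. So $\chi^*\lesssim\tau$.

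Given $\mathcal G$, couple the final risk set to contain $F\cap(Z'\cup Z'')$, with $p=\eta$. Apply the argument for (16) to the targets in $W$. Their squared $i$th coordinates have bounded sum, and $F\cap Z''$ includes subjects independently with probability $\eta/4$. Thus $\mathbb E_XW\lesssim n\{\tau+\chi(\eta/4)\}\lesssim n\tau$.

**Step 3: the upper bound.** Inequality (6) remains valid here for $q=\infty$. Indeed, the nonnegative functions $\lambda_J$ are uniformly Hölder of some order $b>0$. Hence $\sum_J\|\lambda_J\|_\infty^{1+d/b}\lesssim\sum_J\int\lambda_J\lesssim1$, which is what Lemma A.1(b) requires.

In Lemma B.1, the constraint $\lambda_u\le\epsilon_n$ gives $U\lesssim n\epsilon_n$. Take $D_0=n^{1/(2\beta+1)}$ and $t=nD_0^{-2\alpha}$. Then $\ell(t)\lesssim D_0/n$ is polynomially small, and
$$\mathbb E_X\mathcal L\lesssim D_0+nD_0^{-2\beta}+n\epsilon_n\lesssim n\epsilon_n.$$
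Now (6) gives the upper bound.

**Step 4: the lower bound.** The term $n^{-1/2}$ follows from the constant hazards of Appendix C.1. For the other term, fix $L>1/\delta$. Choose a smooth $\phi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Rescale it to form partitions of unity on the torus at resolutions $\nu_l=\lceil\nu^{l/L}\rceil$, for $1\le l\le L$.

List the nonzero products of one function from each partition in lexicographic order, as $f_1,f_2,\dots$. They sum to one. Each finest-level function occurs in at most $P=O_L(1)$ products, and each product is nonzero at no more than one design point.

An initial sum $f_1+\dots+f_j$ collapses into $O_L(n^{1/L})$ partial products, because the factors at later levels sum to one. A partial product through level $l$ has support of diameter $O(1/\nu_l)$ and $r$th derivatives of size $O(\nu_l^r)$. By interpolation between integer orders, its norm is $O(\nu_l^{s-d/2})$. Every sum of consecutive $f_j$ therefore has norm $O(n^{1/L+\alpha-1/2})$.

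Take independent fair bits $\zeta_j$. Use hazards $\epsilon\zeta_jf_j$ and $\epsilon(1-\zeta_j)f_j$ at steps $2j-1$ and $2j$. This needs at most $2Pn\le m$ steps. Put $b=1/(2P)$. If $f_j(X_i)>0$, censor subject $i$ between these steps with probability $\zeta_jb_j$, where
$$(1-\epsilon f_j(X_i))(1-b_j)=1-b.$$
For small $\epsilon$ we have $0\le b_j\le b$, so each subject's total censoring probability is at most $1/2$.

Each bit affects at most one subject. The mixture is thus a product law, with hazards $\epsilon f_j/2$ and $\epsilon f_j/(2-b)$. All these hazard sequences have $q$-variation $O(\epsilon n^{\beta+1/L})$, so we may take $\epsilon\asymp n^{-\beta-1/L}$.

For every choice of bits, $S=1-\epsilon+O(\epsilon^2)$. For the mixture hazard,
$$\bar S=1-\epsilon\Big(\frac12+\frac1{2-b}\Big)+O(\epsilon^2).$$
The gap is of order $\epsilon$, and (13) completes the proof. ∎
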